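# Beyond Lifted Covers: All Facets with Right-Hand Side at Most 2k of the Bounded Stability Number Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank inequalities with right-hand side $k$ for the stable set problem can be separated by optimizing over $P_k(G)$, the convex hull of the vertex sets of a graph $G$ that induce stability number at most $k$. Coniglio and Gualandi proved that their lifted cover inequalities, whose right-hand side is $k$, define facets of this polytope.

We determine, for every $G$ and every $k\ge1$, all facets of $P_k(G)$ whose right-hand side, in coprime integer form, is at most $2k$. Besides variable bounds and lifted covers, there are exactly two families, both with right-hand side $2k$. All these facets can be recognized in polynomial time, even when $k$ is part of the input. In contrast, for every fixed $\varepsilon>0$, recognition is co-$\mathcal{NP}$-hard for right-hand sides up to $2k+k^\varepsilon$. For an arbitrary right-hand side, we give a subgraph characterization of the valid nonnegative integer inequalities that bounds and lifted covers do not imply. If $G$ has no odd cycle of length at most $2k+1$, our list describes $P_k(G)$ completely.

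**Keywords and phrases** Stable sets, rank inequalities, facets, perfect 2-matchings, α-critical graphs

## 1 Introduction

Consider a simple undirected graph $G=(V,E)$ and an integer $k\ge1$. Call $U\subseteq V$ *feasible* if the stability number $\alpha(G[U])$ is at most $k$, and let $P_k(G)$ be the convex hull of the characteristic vectors $\chi^U$ of the feasible sets. Maximizing a linear function over $P_k(G)$ is the *Maximum Weighted Subgraph with Bounded Stability Number* (MWS-BSN) problem. Coniglio and Gualandi [4] solve it in order to separate rank inequalities with right-hand side (RHS) $k$. Writing $u(S):=\sum_{v\in S}u_v$, their method rests on the *Lifted Cover Inequalities* (LCIs):

▶ **Definition 1.** An LCI is an inequality $u(S)\le k$, where $S$ is a maximal stable set of $G$ with $|S|\ge k+1$.

Their main theorem [4, Theorem 12] states that every LCI defines a facet of $P_k(G)$. It does not say which other facets exist.

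In this work, we extend that theorem to a classification of all facets with RHS at most $2k$, where facets are written with coprime integer entries (Theorem 15). The list consists of variable bounds, LCIs, and two families with RHS $2k$. Membership in the list can be tested in polynomial time. Unless $\mathcal P=\mathcal{NP}$, no classification with this property extends to RHS $2k+k^\varepsilon$, for any fixed $\varepsilon>0$. Along the way, we obtain a validity criterion for inequalities with any RHS that are not implied by LCIs and bounds (Theorem 8).

Several classical results lie close to ours. The inequality $u(V)\le b$ is valid precisely when every $b+1$ vertices contain a stable set of size $k+1$. Linial and Rabinovich [12] and Bucić and Sudakov [3] study how large this property forces $\alpha(G)$ to be, and [3] uses disjoint odd cycles as forbidden subgraphs. The range $b<2k$ of our classification is essentially a polyhedral reading of a theorem of Erdős and Gallai [8], so the substance lies at $b=2k$. For $k=1$ and triangle-free $G$, the polytope has a known description, usually attributed to Cook (see [10] for a proof). Our first family extends those inequalities to all $k$ and $G$, while the second has no counterpart for $k=1$. The authors of [4] also point to a working paper on a related problem [1], which we have not been able to consult.

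Section 2 develops the validity criterion, and Section 3 proves the classification. Section 4 addresses the complexity of recognizing facets. Section 5 gives an example and a complete description for graphs without short odd cycles. Section 6 concludes.

## 2 Valid inequalities not implied by lifted cover inequalities

For a vertex set $X$ of a graph, let $\alpha(X)$, $\nu(X)$ and $\tau(X)=|X|-\alpha(X)$ be the stability, matching and vertex cover numbers of the induced subgraph. We write $N(X)$ for the set of neighbors of $X$ and put $N[X]:=X\cup N(X)$. Subgraphs need not be induced.

The polytope $P_k(G)$ is full-dimensional, and subsets of feasible sets are feasible. Hence every facet $au\le b$ other than a nonnegativity constraint has $a\ge0$ and $b>0$.

Let $Q_k(G)\supseteq P_k(G)$ be the polytope defined by the LCIs and $0\le u\le1$. An inequality *cuts* $Q_k(G)$ if some point of $Q_k(G)$ violates it. A facet-defining inequality of $P_k(G)$ that does not cut $Q_k(G)$ also defines a facet of $Q_k(G)$, so it is a bound or an LCI.

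### 2.1 Replacing coefficients by copies of vertices

For $a\in\mathbb Z_+^V$, the standard replication $G_a$ has a clique of $a_v$ copies of each vertex $v$. Copies of distinct vertices are adjacent exactly when the originals are. Given a valid inequality $au\le b$, a feasible set $U$ is *tight* if $a(U)=b$.

▶ **Observation 2.** *Let $a\in\mathbb Z_+^V$ and $b\in\mathbb Z_+$, with $a(V)>b$. The following are equivalent:*

1. *$au\le b$ is not valid for $P_k(G)$;*
2. *$G_a$ has a vertex set $X$ with $|X|=b+1$ and $\alpha(X)\le k$;*
3. *$G_a$ has a vertex set $X$ with $|X|\le b+1$ and $\tau(X)\ge b-k+1$.*

*If the inequality is valid, the tight subsets of its support correspond to the vertex sets $X$ of $G_a$ with $|X|=b$ and $\alpha(X)\le k$.*

**Proof.** A set of copies has the same stability number as its set of originals. This gives the equivalence of 1 and 2. It also shows that a largest set with stability number at most $k$ contains all or none of the copies of each vertex, which proves the last claim. Finally, 2 implies 3, and a set as in 3 becomes a set as in 2 when enlarged to $b+1$ vertices. ◀

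### 2.2 Sets with a perfect 2-matching

A *perfect 2-matching* is a spanning subgraph whose components are single edges and odd cycles. A graph that has one is *2-matchable*, and so is a vertex set inducing such a graph. By a theorem of Tutte [16], a graph is 2-matchable if and only if $|N(I)|\ge|I|$ for every stable set $I$.

The facts in the first lemma are classical [8, 9, 14]. We prove them in the form needed here.

▶ **Lemma 3.** *Let $F$ be a graph.*

*(a) If $F$ is not 2-matchable, some stable set $I$ with $|N(I)|<|I|$ lies in every maximum stable set.*

*(b) If $F$ is 2-matchable, each stable set $I$ with $|N(I)|=|I|$ lies in some maximum stable set.*

*(c) For an integer $t\ge0$, every inclusion-wise minimal set $X$ with $\tau(X)\ge t$ is 2-matchable and has $|X|\le2t$. If $|X|=2t$, it has a perfect matching.*

**Proof.** Let $I$ be stable, let $S$ be a maximum stable set, and put $J:=S\cap I$. Since $S\cap N(I)\subseteq N(I)\setminus N(J)$, the stable set $(S\setminus N(I))\cup I$ has size at least
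$$|S|+\big(|I|-|N(I)|\big)+\big(|N(J)|-|J|\big).$$
This proves (b). For (a), take $I$ minimal with $|N(I)|<|I|$. The displayed quantity then exceeds $|S|$ unless $J=I$.

In (c), minimality gives $\tau(X)=t$. If $X$ were not 2-matchable, (a) would provide a vertex whose deletion lowers $\alpha(X)$ and thus preserves $\tau(X)$, contradicting minimality. A perfect 2-matching of $X$ with $r$ odd cycles gives $t\ge(|X|+r)/2$, and the remaining claims follow. ◀

The next lemma is a standard property of symmetric matrices, stated for graphs.

▶ **Lemma 4.** *If a 2-matchable set $X$ is not of maximum cardinality, it can be enlarged by one or two vertices to a 2-matchable set.*

**Proof.** Let $T$ be the symmetric matrix with an independent indeterminate $T_{xy}=T_{yx}$ for each edge $xy$, and zeros elsewhere. A monomial in the expansion of a principal minor determines a spanning family of disjoint edges and cycles, and hence the sign of its permutation. No terms cancel, and even cycles can be replaced by matchings. So the nonzero principal minors correspond exactly to the 2-matchable sets.

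Thus $T[X]$ is nonsingular and $T$ has rank greater than $|X|$. The Schur complement of $T[X]$ is a nonzero symmetric matrix, so it has a nonzero principal minor of order one or two. Adding the corresponding vertices to $X$ proves the claim. ◀

The key step is to reach a prescribed cardinality exactly, although Lemma 4 may skip one.

▶ **Lemma 5.** *Let $q,t$ be positive integers with $q\le2t$. Suppose that a graph has a set of at most $q$ vertices with $\tau\ge t$, and a 2-matchable set of at least $q$ vertices. Then it has a 2-matchable set of exactly $q$ vertices with $\tau\ge t$.*

**Proof.** Choose a largest 2-matchable set $X$ with $|X|\le q$ and $\tau(X)\ge t$. One exists by Lemma 3(c). Suppose that $|X|<q$. By Lemma 4 and the choice of $X$, there is a 2-matchable set $Y=X\cup\{x,y\}$ with $|Y|=q+1$. From now on we work in the graph induced by $Y$.

Call $v\in Y$ *blocked* if $Y-v$ is not 2-matchable. By Tutte's theorem, applied to $Y-v$ and to $Y$, a blocked vertex $v$ has a stable set $I_v$ with
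$$|N(I_v)|=|I_v|\quad\text{and}\quad v\in N(I_v).$$

By the choice of $X$, every $v$ with $\tau(Y-v)\ge t$ is blocked. In particular, $x$ is blocked. By Lemma 3(b), some maximum stable set of $Y$ contains $I_x$ and so avoids $x$. Therefore
$$\tau(Y)=\tau(Y-x)+1\ge t+1.$$
It follows that $\tau(Y-v)\ge t$ for all $v\in Y$, so every vertex is blocked.

We now combine the sets $I_v$, in the spirit of [15]. Each vector $z^v:=\chi^{I_v}-\chi^{N(I_v)}$ has coordinate sum zero, satisfies $z^v_i+z^v_j\le0$ on every edge $ij$, and has $z^v_v=-1$. Choose positive numbers $\lambda_v$ such that $z:=\sum_v\lambda_vz^v$ has no zero coordinate. This only requires avoiding finitely many hyperplanes.

Fix a perfect 2-matching of $Y$. The sum $z(Y)=0$ is a positive combination of the nonpositive numbers $z_i+z_j$ over its edges, so all these numbers vanish. Signs therefore alternate along its edges. It thus has no odd cycle, and exactly half of the coordinates of $z$ are positive. The corresponding vertices form a stable set. Hence $\tau(Y)\le(q+1)/2<t+1$, a contradiction. ◀

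A graph is *α-critical* if deleting any edge increases its stability number. The *defect* of a graph $Z$ is $|V(Z)|-2\alpha(Z)$.

▶ **Lemma 6.** *Let $Z$ be edge-minimal subject to being 2-matchable and having $\alpha(Z)\le k$. Then $Z$ is a disjoint union of edges and odd cycles, or $Z$ is α-critical with $\alpha(Z)=k$.*

**Proof.** If the first alternative fails, some edge can be deleted while preserving 2-matchability. Minimality then gives $\alpha(Z)=k$.

Suppose that $\alpha(Z-e)=k$ for an edge $e$. Then $Z-e$ is not 2-matchable, and we take $I$ as in Lemma 3(a) for $Z-e$. A maximum stable set of $Z$ is also one of $Z-e$, so $I$ is stable in $Z$. Restoring $e$ adds at most one neighbor to $I$. By Tutte's theorem, $|N_Z(I)|=|I|$ and $e$ has an end in $I$.

In a perfect 2-matching of $Z$, give weight 2 to single edges and weight 1 to cycle edges, so that every vertex has weighted degree 2. The edges meeting $I$ use up the entire weighted degree of $N_Z(I)$. Thus $N_Z[I]$ is a union of bipartite components of the 2-matching. These form a matching $M$ between $I$ and $N_Z(I)$.

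The spanning subgraph $M\cup(Z-N_Z[I])$ is 2-matchable and has stability number $|I|+\alpha(Z-N_Z[I])\le k$. By minimality it equals $Z$. Then $e$ is a component of $Z$, and its deletion increases $\alpha$, a contradiction. ◀

### 2.3 A validity criterion for every right-hand side

▶ **Definition 7.** For $d\ge0$, a *$d$-obstruction* is either a disjoint union of edges and at least $d+1$ odd cycles, or an α-critical graph of defect $d+1$ without isolated vertices.

Lovász [13] proved that the connected α-critical graphs of any fixed positive defect arise from finitely many graphs by replacing edges with paths of odd length. The components of $d$-obstructions are therefore single edges or such subdivisions of the graphs in a finite list. The list depends on $d$ but not on $k$.

▶ **Theorem 8.** *Let $a\in\mathbb Z_+^V$, $b\in\mathbb Z_+$ and $d:=b-2k$, and suppose that $au\le b$ cuts $Q_k(G)$. It is valid for $P_k(G)$ if and only if:*

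*(i) $d\ge0$, and $G_a$ has a 2-matchable set of at least $b+2$ vertices; and*

*(ii) no subgraph of $G_a$ with exactly $b+1$ vertices is a $d$-obstruction.*

*In that case, $a_v\le d+2$ for all $v$. If moreover $d=0$, then $\nu(G_a)\ge k+1$.*

**Proof.** Put $t:=b-k+1$. As the inequality cuts $Q_k(G)$, we have $a(V)>b$. Let $S$ be a maximum stable subset of the support of $a$. Every $u\in Q_k(G)$ satisfies $u(S)\le k$, and hence
$$au\le k+a(V)-|S|=k+\tau(G_a).$$
Consequently, $\tau(G_a)\ge t$.

Assume that the inequality is valid. Then $b\ge k$, since otherwise any $b+1$ vertices of $G_a$ would satisfy item 2 of Observation 2. Let $X$ be minimal with $\tau(X)\ge t$. By Lemma 3(c) and Observation 2, $X$ is 2-matchable and
$$b+2\le|X|\le2t=b+2+d.$$
This proves (i). If $d=0$, then $|X|=2t$, so $X$ has a perfect matching with $k+1$ edges. A $d$-obstruction on $b+1$ vertices has stability number at most $k$, which proves (ii).

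Conversely, assume that (i) holds and that the inequality is not valid. Lemma 5, with $q=b+1$, gives a 2-matchable set of $b+1$ vertices with stability number at most $k$. By Lemma 6, this set is spanned by a $d$-obstruction, because the defect of a disjoint union of edges and odd cycles is its number of odd cycles. So (ii) fails.

Finally, suppose that the inequality is valid and that $C$ consists of $d+3$ copies of one vertex. Fix $v_0\in C$. Deleting $C-v_0$ from $G_a$ leaves vertex cover number at least $t-d-2=k-1$. By Lemma 3(c), some set $X$ disjoint from $C-v_0$ has $\tau(X)\ge k-1$ and $|X|\le2k-2$.

If $v_0\in X$, adding the rest of $C$ does not change $\alpha(X)$. Otherwise, $C$ is a clique disjoint from $X$. In both cases $\tau(X\cup C)\ge\tau(X)+d+2\ge t$ and $|X\cup C|\le b+1$, contradicting Observation 2. ◀

## 3 Facets with right-hand side at most 2k

### 3.1 Two families of inequalities

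▶ **Definition 9.** For a nonbipartite graph $F$, let $2\ell(F)+1$ and $2h(F)+1$ be the smallest and largest odd cardinalities of a 2-matchable set. For bipartite $F$, put $\ell(F):=\infty$ and $h(F):=-\infty$.

Note that $2\ell(F)+1$ is the length of a shortest odd cycle. For $W\subseteq V$, we write $\ell(W)$ and $h(W)$ for the values on $G[W]$. An isolated vertex counts as a bipartite component.

Both families have the following form, in which $A$ may be empty:
$$2u(A)+u(W)\le2k,\qquad A\text{ stable},\quad\emptyset\ne W\subseteq V\setminus N[A].\tag{1}$$

▶ **Definition 10.** Inequality (1) is an *Odd Girth Inequality* (OGI) if:

- **(G1)** no component of $G[W]$ is bipartite;
- **(G2)** $W$ is inclusion-wise maximal among the subsets of $V\setminus N[A]$ with $\ell(W)>k$.

▶ **Definition 11.** Put $j:=k-|A|$. Inequality (1) is a *Matching Gap Inequality* (MGI) if:

- **(M1)** $G[W]$ is nonbipartite and $\nu(W)>j$;
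- **(M2)** $W$ is inclusion-wise maximal among the subsets of $V\setminus N[A]$ with $h(W)<j$;
- **(M3)** either $G[W]$ has no bipartite component, or $h(W)=j-1$ and no bipartite component of $G[W]$ has a perfect matching.

### 3.2 Validity

We first show that the odd cardinalities of 2-matchable sets have no gaps.

▶ **Lemma 12.** *A graph $F$ has a 2-matchable set of $2i+1$ vertices if and only if $\ell(F)\le i\le h(F)$.*

**Proof.** Given such a set with $i>\ell(F)$, it suffices to find one with $2i-1$ vertices. If its perfect 2-matching has a single-edge component, delete that component. If it has two odd cycles, delete one vertex from each. Otherwise it is a cycle $D$ of length $2i+1$. Let $C$ be a shorter odd cycle of $F$.

We claim that there is an odd cycle $C'$, shorter than $D$, such that $D-V(C')$ is a path or all of $D$. If $C$ meets $D$ in at most one vertex, take $C'=C$.

Otherwise, the common vertices divide $C$ into paths $R_1,\dots,R_s$, each with distinct ends on $D$ and interior outside $D$. Let $D_r$ be the arc of $D$ with the same ends and the same parity of length as $R_r$. These arcs concatenate to an odd closed walk in $D$, which is at least as long as $D$. So some $R_r$ is shorter than $D_r$. Replacing $D_r$ by $R_r$ in $D$ gives $C'$.

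Add to $C'$ a maximum matching of $D-V(C')$. The result covers at least $2i$ vertices of $D$ and has odd order, so it has at least $2i+1$ vertices. Since $C'$ has at most $2i-1$ vertices, we can discard matching edges until exactly $2i-1$ vertices remain. ◀

▶ **Proposition 13.** *Let $i\ge1$ and $\nu(F)\ge i+1$. Then $F$ has a set of $2i+1$ vertices with stability number at most $i$ if and only if $\ell(F)\le i\le h(F)$.*

**Proof.** A 2-matchable set of $2i+1$ vertices has stability number at most $i$. Conversely, if any set of this size has stability number at most $i$, Lemma 5 with $q=2i+1$ and $t=i+1$ provides a 2-matchable one. Now apply Lemma 12. ◀

### 3.3 The classification

For the coefficient vector $a$ of (1), the graph $F:=G_a$ is the disjoint union of $G[W]$ and $|A|$ single edges. Hence
$$\ell(F)=\ell(W),\qquad h(F)=h(W)+|A|,\qquad\nu(F)=\nu(W)+|A|.\tag{2}$$
As in [4], we treat the support first and the remaining vertices afterwards.

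▶ **Lemma 14.** *Suppose that (1) is valid and that $\nu(F)\ge k+1$. The characteristic vectors of the tight subsets of $A\cup W$ span $\mathbb R^{A\cup W}$ if and only if one of the following holds:*

- *$G[W]$ has no bipartite component;*
- *$h(F)=k-1$, and no bipartite component of $G[W]$ has a perfect matching.*

**Proof.** *Sufficiency.* Let $c\in\mathbb R^{A\cup W}$ have sum zero on every tight subset of $A\cup W$. We show that $c=0$. For an edge $e$ of $F$, put $c(e):=c_x+c_y$ if $e=xy$ lies in $G[W]$, and $c(e):=c_v$ if $e$ joins the two copies of $v\in A$.

Every matching of $F$ with $k$ edges gives a tight set. Fix a matching $M$ with $k+1$ edges. All its $k$-subsets have sum zero, so $c(e)=0$ for $e\in M$. Any other edge meets at most two edges of $M$, and so forms a matching with $k-1$ of them. Thus $c(e)=0$ for all edges of $F$.

It follows that $c$ vanishes on $A$ and on the nonbipartite components of $G[W]$. On a bipartite component $B$, it takes values $\delta_B$ and $-\delta_B$ on the two sides.

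If such a component $B$ exists, then $h(F)=k-1$. Take a 2-matchable set $X$ of $2k-1$ vertices of $F$. The set $X\cap B$ has a perfect matching and $B$ does not, so there is a vertex $x\in B\setminus X$. Since $\alpha(X)\le k-1$, the set $X+x$ is tight. The contribution of $X$ to its $c$-sum is zero, because $c(e)=0$ on every edge of a perfect 2-matching of $X$. Hence $c_x=0$ and $\delta_B=0$.

*Necessity.* Let $B$ be a bipartite component of $G[W]$. As the tight sets span, some tight set meets the two sides of $B$ in different numbers of vertices. View it as a set $X$ in $F$, with $|X|=2k$ and $\alpha(X)\le k$.

This set is not 2-matchable. By Lemma 3(a), deleting a suitable vertex leaves $2k-1$ vertices with stability number at most $k-1$. So $k\ge2$, and Proposition 13 gives $\ell(F)\le k-1\le h(F)$. By validity, the same proposition excludes $\ell(F)\le k\le h(F)$. Therefore $h(F)=k-1$.

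Suppose that $B$ has a perfect matching, and put $Y:=X\cap B$. Since $Y$ is unbalanced, $2\nu(Y)+1\le|Y|<|B|$. Choose $Y'\subseteq B$ with $|Y|+1$ vertices containing $\nu(Y)+1$ edges of the perfect matching. By Kőnig's theorem,
$$\alpha(Y')\le|Y|-\nu(Y)=\alpha(Y).$$
Then $(X\setminus Y)\cup Y'$ has $2k+1$ vertices and stability number at most $k$, contradicting validity. ◀

We are ready for the main result.

▶ **Theorem 15.** *Let $G$ be any graph and let $k\ge1$. Let $(a,b)$ be an integer vector whose entries have greatest common divisor 1, with $b\le2k$. Then $au\le b$ defines a facet of $P_k(G)$ if and only if it is one of the following:*

1. *a bound $-u_v\le0$;*
2. *a bound $u_v\le1$, where $k\ge2$ or $v$ is adjacent to all other vertices;*
3. *an LCI;*
4. *an OGI;*
5. *an MGI.*

**Proof.** The empty set and all singletons are feasible, so the bounds in item 1 define facets. The bound $u_v\le1$ defines one exactly when all pairs containing $v$ are feasible, which is the condition in item 2. LCIs define facets by [4, Theorem 12].

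*Reduction to the form (1).* Any other facet cuts $Q_k(G)$. Theorem 8 gives $b=2k$, $a\in\{0,1,2\}^V$, and a matching $M$ of $F:=G_a$ with $k+1$ edges. Put $A:=\{v:a_v=2\}$ and $W:=\{v:a_v=1\}$. Coprimality gives $W\ne\emptyset$.

Suppose that some $v\in A$, with copies $v_1,v_2$, has a neighbor in $A\cup W$. If $M$ matches $v_1$ to a vertex other than $v_2$, let $x$ be that vertex. Otherwise, let $x$ be any common neighbor of $v_1$ and $v_2$. The triangle $v_1v_2x$ meets at most two edges of $M$. Together with $k-1$ other edges of $M$, it gives $2k+1$ vertices with stability number at most $k$, a contradiction.

So the inequality has the form (1), with $\nu(F)\ge k+1$. Every MGI also has $\nu(F)\ge k+1$, by (M1). So does every OGI, as $G[W]$ then has an odd cycle of length at least $2k+3$. It remains to decide which inequalities (1) with $\nu(F)\ge k+1$ define facets.

*Three conditions.* A valid inequality with positive RHS defines a facet exactly when its tight sets span $\mathbb R^V$. Deleting vertices outside the support preserves tightness. Hence (1) defines a facet if and only if:

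- **(F1)** it is valid;
- **(F2)** its tight subsets of $A\cup W$ span $\mathbb R^{A\cup W}$;
- **(F3)** each $v\notin A\cup W$ lies in a tight set or, equivalently, adding $u_v$ to the left-hand side destroys validity.

If $G[W]$ is bipartite, Lemma 14 shows that (F1) and (F2) cannot both hold, and the inequality is neither an OGI nor an MGI. Assume that $G[W]$ is nonbipartite, and put $j:=k-|A|$.

Condition (F3) always holds for $v\in N(A)$. Indeed, $v$ forms a triangle with the two copies of a neighbor in $A$, and $F$ has $k-1$ disjoint edges avoiding this triangle. For $v\notin N[A]\cup W$, Proposition 13 and (2) turn (F3) into
$$\ell(W+v)\le k\quad\text{and}\quad h(W+v)\ge j.\tag{3}$$
They also show that (F1) holds exactly in the following two cases.

*Case $\ell(W)>k$.* Here $h(W+v)\ge h(W)>k\ge j$, so the second condition in (3) is automatic, and (F3) is equivalent to (G2). As $h(F)>k$, Lemma 14 shows that (F2) is equivalent to (G1). The facets in this case are the OGIs.

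*Case $h(W)<j$.* Here $\ell(W+v)\le h(W)<k$, so the first condition in (3) is automatic, and (F3) is equivalent to (M2). By Lemma 14 and (2), condition (F2) is equivalent to (M3). Condition (M1) holds by assumption. The facets in this case are the MGIs. ◀

## 4 Algorithmic aspects

We now turn to the following problem, in which $k$ is part of the input.

▶ **Problem 1** (Facet Recognition (FR)). *Given $G$, $k$ and an inequality $au\le b$ with coprime integer entries, decide whether it defines a facet of $P_k(G)$.*

### 4.1 Recognition up to 2k

Testing whether a single vertex set is feasible is co-$\mathcal{NP}$-complete. Theorem 15 avoids such tests altogether.

▶ **Corollary 16.** *FR restricted to $b\le2k$ is solvable in polynomial time.*

**Proof.** The parameters $\ell$ and $h$ are monotone, so maximality in (G2) and (M2) can be tested one vertex at a time. Shortest odd cycles and maximum matchings can be found in polynomial time. It remains to compute $h(F)$ for a graph $F$ with $m$ vertices.

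Form a bipartite graph with vertices $v',v''$ for each vertex $v$ of $F$. Give it blue edges $v'w''$ and $w'v''$ for each edge $vw$, and red edges $v'v''$. Its perfect matchings are the permutations that fix each vertex or move it to a neighbor. The possible sets of moved vertices are exactly the 2-matchable sets.

Thus $h(F)\ge i$ if and only if some perfect matching has a number of red edges that is at most $m-2i-1$ and has the same parity as $m-2i-1$. In bipartite graphs, this can be decided in polynomial time [6, Theorem 17]. ◀

### 4.2 Hardness just above 2k

▶ **Theorem 17.** *For every fixed $\varepsilon>0$, FR is co-$\mathcal{NP}$-hard for inequalities $u(V)\le b$ with $2k<b\le2k+k^\varepsilon$. Moreover, FR is not fixed-parameter tractable in $b-2k$ unless $\mathrm{FPT}=\mathrm W[1]$.*

**Proof.** We are given a graph $R$, terminal pairs $(s_i,t_i)$ for $i=1,\dots,p$, and an integer $0\le B\le|V(R)|$. Here $p\ge2$ and all terminals are distinct. We ask for vertex-disjoint $s_i$–$t_i$ paths with at most $B$ edges in total. This problem is $\mathcal{NP}$-hard, since $B=|V(R)|$ gives the disjoint paths problem [11]. It is W[1]-hard in $p$, since it includes the disjoint shortest paths problem in unweighted undirected graphs [2]. We may assume that every component of $R$ contains a terminal.

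Choose an odd integer $\lambda\ge2(p-1)(B+1)+3$, and set
$$k:=p(\lambda-1)/2+B,\qquad b:=2k+p-1=p\lambda+2B-1.$$
Build $G$ as follows. Subdivide every edge of $R$ once. Join each pair $s_i,t_i$ by two new paths, $L_i$ of length $\lambda$ and $D_i$ of length $2B+2$. Finally, add a disjoint cycle $C^*$ of length $2b+3$. We show that $u(V)\le b$ defines a facet if and only if the required paths do not exist.

*If the paths exist, the inequality is not valid.* Their subdivisions, together with the $L_i$, form $p$ disjoint odd cycles. Their total order is at most $b+1$ and has the same parity. Adding disjoint edges of $C^*$ gives $b+1$ vertices with stability number at most $(b+1-p)/2=k$.

*If the inequality is not valid, the paths exist.* Some $b+1$ vertices induce a graph of defect at least $p$. Deleting an isolated vertex, or a leaf together with its neighbor, does not decrease the defect. We thus reach an induced subgraph $Z$ with at most $b+1$ vertices, minimum degree at least two and defect at least $p$. It cannot contain all of $C^*$, so it avoids $C^*$.

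Let $e_i$ be the edge of $L_i$ at $s_i$. These edges are pairwise disjoint. Removing them from $G-V(C^*)$ leaves a bipartite graph with sides $X,Y$, where $X$ contains $V(R)$ and all ends of the $e_i$. The set $Y$ is stable in $G$, and its vertices have degree two. In particular,
$$|V(Z)\cap X|-|V(Z)\cap Y|\ge|V(Z)|-2\alpha(Z)\ge p.$$

A component $T$ of $Z-\{e_1,\dots,e_p\}$ has exactly $2|V(T)\cap Y|$ edges. So it contributes at most 1 to the left-hand side, with equality only if it is a tree. There are therefore at least $p$ tree components. Each has at least two leaves, and each leaf is an end of some $e_i$ lying in $Z$.

There are only $2p$ such ends. Hence the trees are exactly $p$ paths, and together with the $e_i$ they form cycle components of $Z$. All other components of $Z$ are bipartite. Bipartite graphs have nonpositive defect and odd cycles have defect 1, so there are $p$ odd cycles, each containing exactly one $e_i$.

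The cycle through $e_i$ consists of $L_i$ and an $s_i$–$t_i$ path that uses no $L_j$. These $p$ paths have total length at most $b+1-p\lambda=2B$. So they use no $D_j$, and they give the required paths in $R$.

*If the inequality is valid, it defines a facet.* Let $Z_i$ be the union of the $p-1$ odd cycles $L_j\cup D_j$ with $j\ne i$, and put
$$r:=k-(p-1)(\lambda+2B+1)/2.$$
The choice of $\lambda$ gives $1\le r\le k$. Adding to $Z_i$ any $r$ disjoint edges that avoid it yields a tight set.

Let $c$ have sum zero on all tight sets, and let $M$ be a matching of $C^*$ with $b+1$ edges. Comparing $r$-subsets of $M$ shows that $c_x+c_y$ has a common value $\gamma$ on the edges $xy$ of $M$. Every edge of $G$ avoids some $Z_i$ and forms a matching with $r-1$ other edges of $M$. Hence $c_x+c_y=\gamma$ on every edge. All components of $G$ are nonbipartite, so $c$ is constant, and therefore zero.

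Since $b-2k=p-1$, this is a parameterized reduction. A polynomially large $\lambda$ also ensures $p-1\le k^\varepsilon$. ◀

## 5 Strength of the new inequalities

### 5.1 A small example: graphs with pendant vertices

Take a connected graph with $m$ vertices whose shortest odd cycle has length $2g+1$, and obtain $G$ by attaching a pendant vertex to each vertex. Then $\nu(G)=m$ and $\ell(G)=g$. A 2-matching containing an odd cycle misses the pendant neighbors of that cycle, and it can cover everything else. Thus $h(G)=m-g-1$. By Theorem 15, $u(V)\le2k$ defines a facet exactly when
$$k<g\ \text{ (an OGI)}\qquad\text{or}\qquad m-g\le k\le m-1\ \text{ (an MGI)}.$$

Starting from a 5-cycle, we get a facet for $k=1,3,4$ and an invalid inequality for $k=2$. Starting from a triangle with $k=2$, we get the MGI $u(V)\le4$. It cuts off the point of $Q_2(G)$ with value 1 on the triangle and $1/2$ on the pendant vertices.

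### 5.2 Graphs without short odd cycles

The following result extends Cook's description from $k=1$ to every $k$.

▶ **Theorem 18.** *If $G$ has no odd cycle of length at most $2k+1$, then $P_k(G)$ is described by $0\le u\le1$ and*
$$2u(A)+u(V\setminus N[A])\le2k\qquad\text{for all stable sets }A.\tag{4}$$
*In particular, every facet is then a bound, an LCI or an OGI.*

**Proof.** Any set of at most $2k+1$ vertices induces a bipartite graph. A feasible set therefore has at most $2k$ vertices and, by Kőnig's theorem, splits into at most $k$ vertices and edges. Each of these contributes at most 2 to (4), so (4) is valid.

Conversely, let $u$ satisfy the system. With $K$ ranging over the singletons and edges of $G$, consider
$$\min\Big\{\sum_Ky_K:\ \sum_{K\ni v}y_K\ge u_v\ \text{ for all }v,\ \ y\ge0\Big\}.$$
Its dual maximizes $uz$ over the vectors $z\in[0,1]^V$ with $z_v+z_w\le1$ on all edges. The vertices of this polytope are half-integral (see [14]), so each is at most $\chi^A+\frac12\chi^{V\setminus N[A]}$ for some stable $A$. By (4), the optimum is at most $k$.

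We may assume that all covering constraints hold with equality. Indeed, an excess at $v$ can be removed by lowering $y_{\{v\}}$, or by moving weight from an edge $vw$ to $\{w\}$.

Attach a pendant edge of weight $y_{\{v\}}$ to each $v$. In the resulting graph, $y$ has weighted degree at most 1 at every vertex. Every odd set $T$ also spans weight at most $(|T|-1)/2$. For $|T|\ge2k+1$, this holds because the total weight is at most $k$. For smaller $T$, it holds because $T$ induces a bipartite graph. By Edmonds' theorem [5], $y$ is a convex combination of matchings.

Choose such a combination that minimizes the mean squared size of its matchings. The sizes then differ by at most one, since otherwise an exchange along an alternating path would bring two of them closer. Their mean is at most $k$, so each matching has at most $k$ edges. The vertices of $V$ that it covers form a feasible set, and $u$ is the corresponding convex combination of these sets.

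Every facet thus has RHS at most $2k$, and Theorem 15 applies. No MGI occurs, because an MGI requires $\ell(W)\le h(W)<k$. ◀

On these graphs, LCIs alone can be arbitrarily weak. For fixed $k$, Erdős [7] gives graphs of girth greater than $2k+1$ with $|V|/\alpha(G)$ arbitrarily large. For such graphs, the point with all coordinates $k/\alpha(G)$ lies in $Q_k(G)$ and has coordinate sum $k|V|/\alpha(G)$. The maximum of $u(V)$ over $P_k(G)$ is at most $2k$. Adding the OGIs closes this gap entirely.

## 6 Concluding remarks

We have extended the facet theorem of Coniglio and Gualandi to a complete list of the facets of $P_k(G)$ with RHS at most $2k$, for all graphs and all $k$. The list is recognizable in polynomial time. Unless $\mathcal P=\mathcal{NP}$, the factor 2 cannot be increased while keeping this property.

We have not addressed the separation of OGIs and MGIs, nor their effect within a branch-and-cut method for MWS-BSN. Another question, suggested by Theorem 8, is whether facets with RHS $2k+d$ can be recognized in polynomial time for each fixed $d\ge1$.

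## References

1. C. Balasubramaniam and S. Butenko. The maximum s-stable cluster problem. Working paper, 2017, as cited in [4].
2. M. Bentert, A. Nichterlein, M. Renken, and P. Zschoche. Using a geometric lens to find k-disjoint shortest paths. *SIAM Journal on Discrete Mathematics*, 37(3), 2023.
3. M. Bucić and B. Sudakov. Large independent sets from local considerations. arXiv:2007.03667.
4. S. Coniglio and S. Gualandi. On the separation of topology-free rank inequalities for the max stable set problem. In *SEA 2017*, LIPIcs, pages 29:1–29:13, 2017.
5. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.
6. N. El Maalouly, R. Steiner, and L. Wulf. Exact matching: correct parity and FPT parameterized by independence number. In *ISAAC 2023*. arXiv:2207.09797.
7. P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11:34–38, 1959.
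8. P. Erdős and T. Gallai. On the minimal number of vertices representing the edges of a graph. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 6:181–203, 1961.
9. A. Hajnal. A theorem on k-saturated graphs. *Canadian Journal of Mathematics*, 17:720–724, 1965.
10. V. Kaibel and A. Loos. Finding descriptions of polytopes via extended formulations and liftings. arXiv:1109.0815.
11. R. M. Karp. On the computational complexity of combinatorial problems. *Networks*, 5(1):45–68, 1975.
12. N. Linial and Y. Rabinovich. Local and global clique numbers. *Journal of Combinatorial Theory, Series B*, 61:5–15, 1994.
13. L. Lovász. Some finite basis theorems on graph theory. In *Combinatorics*, Colloquia Mathematica Societatis János Bolyai 18, pages 717–729, 1978.
14. G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming*, 8:232–248, 1975.
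15. J.-C. Picard and M. Queyranne. On the integer-valued variables in the linear vertex packing problem. *Mathematical Programming*, 12:97–101, 1977.
16. W. T. Tutte. The 1-factors of oriented graphs. *Proceedings of the American Mathematical Society*, 4:922–931, 1953.
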